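# Minimum-Information LQG Control: A Short Proof of Corrected Optimality Conditions for Memoryless Controllers

Claude

*Autonomous unpublished manuscript*

*Abstract*— A controller with a costly link from its sensor to its actuator must weigh control performance against information rate. Fox and Tishby described the best memoryless linear controller for this trade-off by coupled forward and backward equations and a water-filling rule. We show that one backward equation lacks a term, so that their theorem is false as printed, already for a scalar plant with noisy observations. We restore the term, keep all the other equations, and give a short proof of the result. The proof rests on a single variation, the opening of a weak extra channel, and needs no semidefinite program and no derivatives of pseudoinverses. It applies whenever the optimum is attained among stabilizing controllers whose information rate is finite from every Gaussian initial state. All noise covariances and cost matrices may be singular. Under full observation with nonsingular process noise, the added term vanishes and the printed equations are recovered.

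## I. INTRODUCTION

In many sensing-acting devices, carrying a measurement to the place where it is used takes a significant share of the available power. The designer must then decide which parts of the observation are worth transmitting, and how accurately. A basic form of this question concerns a controller without memory, which pays for the mutual information between its current observation and its current control.

Fox and Tishby studied this problem for linear-quadratic-Gaussian (LQG) tasks. Their main result [1, Theorem 1] is a system of eleven equations for an optimal linear controller, and it underlies their treatment of controllers with memory [2]. Their argument, the only one that we know of, has three stages. It first rebuilds the controller around two state estimators, using a lemma on Gaussian estimators and an auxiliary Markov chain. It then solves a log-pseudodeterminant semidefinite program (SDP). Finally, it differentiates a Lagrangian through the pseudoinverse of a covariance whose range may move. The last stage contains an error, which carries over to the theorem.

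Related work treats other information patterns: full state observation [3], [4], controllers with unlimited memory [5], and the rational inattention models of economics [6], [7]. In particular, [3] uses a multiplier to reduce average-cost control to a one-stage rate-distortion problem, whose Gaussian solution is the classic reverse water-filling [8].

Our tools also have precedents. Pairing two Lyapunov equations is the method of Levine and Athans for static output feedback [9]. Writing a Gaussian representation as a linear map plus unit noise follows the Gaussian information bottleneck [10] and the virtual sensor of [5]. Appending a column to a matrix factor to obtain a semidefinite optimality condition is familiar from low-rank optimization [11], [12].

This paper contributes three things. First, we combine these tools into a short proof. One derivative yields a matrix equation and a matrix inequality, from which both the estimator structure and the water-filling rule follow.

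Second, we correct the statement. An explicit example shows that the printed theorem cannot be proved. We prove it with ten equations unchanged and the remaining one amended. Like the argument in [1], ours starts from a minimizer, taken in the class of stabilizing finite-information controllers defined below. We make no rank or definiteness assumptions.

Third, we construct the multiplier $S$ explicitly and find it to be positive semidefinite.

Sections II and III describe the task and the controllers. Section IV states the result and compares it with the printed one. The complete proof is in Appendices I–IV of the Supplementary Material (SM), and uses no result of [1].

## II. CONTROL TASK

We keep the setting and notation of [1]. The state, observation and control are $x_t\in\mathbb R^n$, $y_t\in\mathbb R^k$ and $u_t\in\mathbb R^\ell$.

*Definition 1:* A LQG task consists of a plant

$$x_{t+1}=Ax_t+Bu_t+\xi_t;\qquad y_t=Cx_t+\epsilon_t, \tag{1}$$

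driven by independent white noises $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ and $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$, and a cost rate $\frac12(x_t^\top Qx_t+u_t^\top Ru_t)$. The matrices $\Sigma_\xi,\Sigma_\epsilon,Q,R$ are positive semidefinite.

Variables without a time index have the stationary distribution. We write $\Sigma_a$, $\Sigma_{a;b}$ and $\Sigma_{a|b}$ for covariance, cross-covariance and conditional covariance, and $\dagger$ for the Moore–Penrose pseudoinverse. The stationary cost of a controller $\pi$ is

$$\mathcal J_\pi=\tfrac12\big(\operatorname{tr}(Q\Sigma_x)+\operatorname{tr}(R\Sigma_u)\big). \tag{2}$$

The two state estimators of interest are $\hat x_y=\mathbb E[x|y]$ and $\hat x_u=\mathbb E[x|u]$. In the Gaussian case $\hat x_y=Ky$, where $K=\Sigma_xC^\top\Sigma_y^\dagger$ and $\Sigma_y=C\Sigma_xC^\top+\Sigma_\epsilon$.

## III. BOUNDED MEMORYLESS CONTROLLERS

### A. Control model

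*Definition 2:* A memoryless linear controller is a law

$$u_t=Hy_t+\eta_t;\qquad \eta_t\sim\mathcal N(0,\Sigma_\eta), \tag{3}$$

with independent white noise $\eta_t$. It is *admissible* if $A_c=A+BHC$ is stable (has spectral radius below 1) and the mutual information $\mathbb I[y_t;u_t]$ is finite at all times, from every Gaussian initial state.

Admissibility is how we make precise the requirement in [1] that long-term behavior not depend on initial conditions. We denote the stationary information rate by $\mathcal I_\pi=\mathbb I[y;u]$.

*Problem 1:* Given a LQG task and $0<\beta<\infty$, minimize over admissible controllers

$$\mathcal F_\pi=\beta^{-1}\mathcal I_\pi+\mathcal J_\pi. \tag{4}$$

The Lagrangian [1, (9)] is (4), written in terms of the estimators, plus a multiplier term that vanishes at the stationary covariance. Minimizing it over controllers is therefore Problem 1.

### B. Information considerations

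The information rate is awkward to differentiate where $\Sigma_\eta$ is singular. We avoid this by making the channel explicit.

*Definition 3:* A *code* consists of an encoder $E\in\mathbb R^{m\times k}$ and a decoder $\Gamma\in\mathbb R^{\ell\times m}$, for any number $m$ of scalar channels, acting by

$$z_t=Ey_t+v_t;\qquad u_t=\Gamma z_t, \tag{5}$$

with independent white noise $v_t\sim\mathcal N(0,I)$. It implements the controller $H=\Gamma E$, $\Sigma_\eta=\Gamma\Gamma^\top$. The code is *stable* if $A_c$ is, and its cost is then

$$f=2\mathcal J_\pi+\beta^{-1}\log|\Sigma_z|;\qquad \Sigma_z=I+E\Sigma_yE^\top. \tag{6}$$

Since $\Sigma_z\succeq I$, this cost is smooth on stable codes.

*Lemma 1:* Every stable code implements an admissible controller with $2\mathcal F_\pi\le f$. Every admissible controller is implemented by a stable code with $m=\ell$ and $2\mathcal F_\pi=f$.

*Proof:* See SM, Appendix I. $\square$

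Call a code *optimal* if it minimizes $f$ over stable codes of all sizes. By Lemma 1, the solutions of Problem 1 are exactly the controllers implemented by optimal codes.

## IV. MAIN RESULT

### A. Optimality conditions

To a stable code we attach the Lyapunov equations

$$\Sigma_x=A_c\Sigma_xA_c^\top+B(H\Sigma_\epsilon H^\top+\Gamma\Gamma^\top)B^\top+\Sigma_\xi \tag{7a}$$

$$S=A_c^\top SA_c+C^\top(H^\top RH+\beta^{-1}E^\top\Sigma_z^{-1}E)C+Q. \tag{7b}$$

The first gives the stationary covariance, and the second defines $S$. By stability, both solutions are unique and positive semidefinite. We set

$$G=R+B^\top SB;\qquad L=-G^\dagger B^\top SA;$$

$$N=L^\top GL;\qquad M=Q+A^\top SA-S.$$

Semidefiniteness of $\Sigma_x$ and $S$ gives $K\Sigma_y=\Sigma_xC^\top$ and $GL=-B^\top SA$.

The next lemma is needed only when $\Sigma_y$ or $G$ is singular.

*Lemma 2:* If an optimal code exists, then some optimal code satisfies

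$$E=E\Sigma_y\Sigma_y^\dagger;\qquad \Gamma=G^\dagger G\Gamma. \tag{8}$$

*Proof:* See SM, Appendix II. $\square$

The main step is to compute the marginal cost $q(e,g)$ of a weak extra channel that reads $e^\top y$ and acts in direction $g$. At an optimum this cost is nonnegative, and it is zero for the channels already in use.

*Lemma 3:* An optimal code with property (8) satisfies, for all $e\in\mathbb R^k$ and $g\in\mathbb R^\ell$,

$$q(e,g):=g^\top Gg-2g^\top G(LK-H)\Sigma_ye+\beta^{-1}e^\top\Sigma_{y|z}e\ \ge 0, \tag{9a}$$

as well as

$$\Gamma=L\Sigma_{x;z}\Sigma_z^{-1} \tag{9b}$$

$$\Sigma_z^{-1}E=\beta\,\Gamma^\top G(LK-H). \tag{9c}$$

*Proof:* See SM, Appendix III. $\square$

The theorem follows from (9) by linear algebra. Its equations are numbered as in [1].

*Theorem 1:* Suppose that the minimum in Problem 1 is attained. Then some optimal controller, together with a matrix $S\succeq0$, satisfies the forward equations

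$$\Sigma_x=(A+BL)\Sigma_{\hat x_u}(A+BL)^\top+A\Sigma_{x|\hat x_u}A^\top+\Sigma_\xi \tag{10a}$$

$$\Sigma_y=C\Sigma_xC^\top+\Sigma_\epsilon \tag{10b}$$

$$K=\Sigma_xC^\top\Sigma_y^\dagger \tag{10c}$$

$$\Sigma_{\hat x_y}=K\Sigma_yK^\top, \tag{10d}$$

the backward equations

$$M=\beta^{-1}C^\top K^\top\big(\Sigma_{\hat x_y|\hat x_u}^\dagger-\Sigma_{\hat x_y}^\dagger\big)KC+\Delta+\Delta^\top \tag{10e}$$

$$S=Q+A^\top SA-M \tag{10f}$$

$$L=-(R+B^\top SB)^\dagger B^\top SA \tag{10g}$$

$$N=L^\top(R+B^\top SB)L, \tag{10h}$$

in which

$$\Delta=(I-KC)^\top NWKC;\qquad W=\Sigma_{\hat x_u}\Sigma_{\hat x_y}^\dagger,$$

and the water-filling rule

$$\Sigma_{\hat x_u}=\Sigma_{\hat x_y}^{1/2}VDV^\top\Sigma_{\hat x_y}^{1/2} \tag{10i}$$

$$V\Lambda V^\top=\Sigma_{\hat x_y}^{1/2}N\Sigma_{\hat x_y}^{1/2} \tag{10j}$$

$$D=\operatorname{diag}\{d_i\};\qquad d_i=\begin{cases}1-\beta^{-1}\lambda_i^{-1}&\lambda_i>\beta^{-1}\\0&\lambda_i\le\beta^{-1}.\end{cases} \tag{10k}$$

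Here $\Lambda=\operatorname{diag}\{\lambda_i\}$, the matrix $V$ is orthogonal, and $n-\operatorname{rank}\Sigma_{\hat x_y}$ of its columns span $\ker\Sigma_{\hat x_y}$. The controller has the form

$$\hat x_y=Ky;\qquad \hat x_u=W\hat x_y+\omega;\qquad u=L\hat x_u, \tag{11}$$

with Gaussian $\omega$ independent of $(x,y)$, and $\mathcal I_\pi=\mathbb I[\hat x_y;\hat x_u]$. If $R\succ0$ and $\Sigma_\epsilon\succ0$, all this holds for every optimal controller.

*Proof:* See SM, Appendix IV. $\square$

### B. Phenomenology

We now examine the new term and the hypotheses. Nothing in this subsection is used to prove Theorem 1.

The *printed equations* of [1] are (10) without $\Delta+\Delta^\top$. If $C=I$, $\Sigma_\epsilon=0$ and $\Sigma_\xi\succ0$, then $KC=I$ and $\Delta=0$, so Theorem 1 gives them verbatim.

In general the term is needed. In [1, Appendix IV], the differential of $\Sigma_{\hat x_y}=K\Sigma_yK^\top$ is taken to be $KC\,(d\Sigma_x)\,C^\top K^\top$, which omits the dependence of $K$ on $\Sigma_x$. For invertible $\Sigma_y$, the full differential is

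$$d\Sigma_{\hat x_y}=d\Sigma_x-(I-KC)\,(d\Sigma_x)\,(I-KC)^\top.$$

The following example can be checked independently of Theorem 1.

*Lemma 4:* In the scalar task with $A=B=C=Q=\Sigma_\xi=\Sigma_\epsilon=\beta=1$ and $R=0$, no solution of the printed equations is optimal.

*Proof:* Take a solution and write $\sigma=\Sigma_x$. If $S=0$, then $L=0$ and (10a) reads $\sigma=\sigma+1$. Hence $S\ne0$ and $L=-1$. Now (10a) gives $\Sigma_{\hat x_u}=1$, and (10f) gives $M=1$. With $K=\sigma/(\sigma+1)$ and $\Sigma_{\hat x_y}=\sigma^2/(\sigma+1)$, which exceeds 1 by (10i) and (10k), the printed (10e) becomes

$$1=K^2\Big(\frac1{\Sigma_{\hat x_y}-1}-\frac1{\Sigma_{\hat x_y}}\Big)=\frac1{\sigma^2-\sigma-1}.$$

Thus $\sigma=2$, $\Sigma_{\hat x_y}=\frac43$ and $\mathbb I[\hat x_y;\hat x_u]=\frac12\log4$, so that

$$2\mathcal F_\pi\ge2+\log4>3.38.$$

The admissible controller $H=-\frac25$, $\Sigma_\eta=\frac{11}{25}$ has $\Sigma_x=\frac52$ and $\Sigma_u=1$, and achieves

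$$2\mathcal F_\pi=\tfrac52+\log\tfrac{25}{11}<3.33.\qquad\square$$

The failure is not caused by $R=0$ or $A=1$. In any scalar task with $R,\Sigma_\epsilon>0$, consider an optimal controller with $H\neq0$. It determines $L\neq0$ through $u=L\hat x_u$, hence $S$ through (10g), and hence $M$ through (10f). By Theorem 1 this $M$ obeys (10e), and $\Delta\ne0$ because $H=LWK\neq0$ and $0<KC<1$. No such controller can satisfy the printed equations.

Neither of our two conventions can simply be dropped. Suppose that finite information were required only at stationarity, and take $A=B=C=Q=1$ with no noise. Then $u=-y$ would hold the state at 0 for free. Every minimizer would have $K=M=0$, and (10f) would read $S=1+S$.

Attainment can fail as well. With $A=B=C=\Sigma_\xi=1$ and $Q=R=\Sigma_\epsilon=0$, every admissible controller has $\mathcal F_\pi>0$, yet $\mathcal F_\pi\to0$ as $H\uparrow0$ with $\Sigma_\eta=1$. The next lemma gives a sufficient condition, which covers the task of Lemma 4.

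*Lemma 5:* If $Q\succ0$, $\Sigma_\xi\succ0$ and $A+BHC$ is stable for some $H$, then the minimum in Problem 1 is attained.

*Proof:* See SM, Appendix V. $\square$

## V. DISCUSSION

The corrected conditions all come from one fact: an optimal controller gains nothing by opening a new channel or by changing the strength of an existing one. The existing channels fix the water level in (10k), and the unopened ones fix the activation threshold. Because we differentiate in the parameters of the code, the estimators enter only after the calculus is done, and their ranks cause no difficulty.

The conditions are necessary in the sense of Theorem 1. We do not claim that they are sufficient, or that linear controllers are optimal among all memoryless ones. The printed form of (10e) also appears in [2], and we have not examined how the correction affects the results there.

# Supplementary Material

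## APPENDIX I: PROOF OF LEMMA 1

For a stable code, data processing gives $\mathbb I[y_t;u_t]\le\mathbb I[y_t;z_t]=\frac12\log|\Sigma_{z_t}|$, which proves the first claim.

Now take an admissible controller. Observations always lie in the range of $CC^\top+\Sigma_\epsilon$, so we may set $H=0$ on its orthogonal complement. Start from $x_1\sim\mathcal N(0,I)$. For $a\in\ker\Sigma_\eta$, the Gaussian variable $a^\top u_1=a^\top Hy_1$ is a function of both $u_1$ and $y_1$. Finite information forces its variance to be 0, so $a^\top H=0$.

Hence $\Gamma=\Sigma_\eta^{1/2}$ and $E=\Gamma^\dagger H$ implement the controller. The control determines the component of $z$ in the range of $\Gamma$, and the orthogonal component is noise independent of $(y,u)$. Therefore $\mathbb I[y;u]=\mathbb I[y;z]$. $\square$

## APPENDIX II: PROOF OF LEMMA 2

Fix an optimal code, and consider all optimal codes with the same $m$ and the same characteristic polynomial of $A_c$. They form a closed set, so one of them minimizes $\|E\|_F^2+\|\Gamma\|_F^2$. An orthogonal projection that changes a matrix decreases its norm. It thus suffices to show that each projection in (8) keeps this code in the set.

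In both cases, the change in $A_c$ will vanish on an $A_c$-invariant subspace and map into that subspace. Such a change affects only the off-diagonal block of a block-triangular form, and so preserves the characteristic polynomial.

*Encoder.* Let $E'=E\Sigma_y\Sigma_y^\dagger$. Then $(E'-E)\Sigma_y=0$, so $(E'-E)C\Sigma_x=0$ and $(E'-E)\Sigma_\epsilon=0$. By (7a), the range of $\Sigma_x$ is $A_c$-invariant and contains that of $B\Gamma$. Hence $B\Gamma(E'-E)C$ is a change of the stated kind. The same $\Sigma_x$ solves (7a), and $\Sigma_z$, $\Sigma_u$ and $f$ are unchanged.

*Decoder.* Let $\Gamma'=G^\dagger G\Gamma$. Then $G(\Gamma'-\Gamma)=0$, so $SB(\Gamma'-\Gamma)=0$ and $R(\Gamma'-\Gamma)=0$. By (7b), $\ker S$ is $A_c$-invariant and lies in $\ker EC\cap\ker Q$. Hence $B(\Gamma'-\Gamma)EC$ is a change of the stated kind. Running both codes with the same initial state and noises gives

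$$x'_{t+1}-x_{t+1}=A_c(x'_t-x_t)+B(\Gamma'-\Gamma)z'_t,$$

so $x'_t-x_t$ stays in $\ker S$. It follows that $z'_t=z_t$ and that the cost rates agree, so $f$ is unchanged. $\square$

## APPENDIX III: PROOF OF LEMMA 3

Keep $S,G,L,N,M$ fixed at their values for the optimal code. Completing the square gives, for all vectors $x$ and $u$,

$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top S(Ax+Bu)-x^\top Sx=(u-Lx)^\top G(u-Lx)+x^\top(M-N)x.$$

We use this identity twice. Its stationary expectation under *any* stable code gives, with $\Omega=E^\top E$,

$$\begin{aligned}f={}&\operatorname{tr}\big(G[(HC-L)\Sigma_x(HC-L)^\top+H\Sigma_\epsilon H^\top+\Sigma_\eta]\big)\\&+\operatorname{tr}((M-N)\Sigma_x)+\operatorname{tr}(S\Sigma_\xi)+\beta^{-1}\log|I+\Omega\Sigma_y|.\end{aligned} \tag{III.1}$$

Substituting $u=HCx$ for the optimal code, and using (7b), gives

$$(HC-L)^\top G(HC-L)+M-N+\beta^{-1}C^\top E^\top\Sigma_z^{-1}EC=0. \tag{III.2}$$

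The left side of (III.2) is the partial gradient of (III.1) in $\Sigma_x$. Since $\Sigma_x$ is smooth in $(H,\Sigma_\eta)$ while $A_c$ is stable, we may compute first-order changes of $f$ with $\Sigma_x$ held fixed.

Append the row $\sqrt s\,e^\top$ to $E$ and the column $\sqrt s\,g$ to $\Gamma$. For small $s\ge0$ the code remains stable, and

$$(H,\ \Sigma_\eta,\ \Omega)\ \mapsto\ (H+s\,ge^\top,\ \Sigma_\eta+s\,gg^\top,\ \Omega+s\,ee^\top). \tag{III.3}$$

Using $\Sigma_xC^\top=K\Sigma_y$ and

$$\Sigma_y(I+\Omega\Sigma_y)^{-1}=\Sigma_y-\Sigma_yE^\top\Sigma_z^{-1}E\Sigma_y=\Sigma_{y|z},$$

we find that the derivative of (III.1) at $s=0$ is $q(e,g)$. Optimality gives (9a).

Let $e_i^\top$ be row $i$ of $E$ and $g_i$ column $i$ of $\Gamma$. For this pair, (III.3) is also realized for small negative $s$, by scaling both by $\sqrt{1+s}$. Hence $q(e_i,g_i)=0$. Each such pair minimizes $q$, so the gradient of $q$ vanishes there. Collecting these equations over $i$,

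$$G\Gamma=G(LK-H)\Sigma_yE^\top;\qquad E\Sigma_{y|z}=\beta\,\Gamma^\top G(LK-H)\Sigma_y.$$

By (8), the columns of $\Gamma,L,H$ lie in the range of $G$, so we can cancel $G$ in the first equation. With $H=\Gamma E$, it becomes $\Gamma\Sigma_z=LK\Sigma_yE^\top=L\Sigma_{x;z}$, which is (9b).

In the second equation, $E\Sigma_{y|z}=\Sigma_z^{-1}E\Sigma_y$. The rows of $E,K,H$ lie in the range of $\Sigma_y$, so we can cancel $\Sigma_y$ and obtain (9c). $\square$

## APPENDIX IV: PROOF OF THEOREM 1

By Lemmas 1 and 2, there is an optimal code satisfying (8). If $R,\Sigma_\epsilon\succ0$, every optimal code does. Equations (10b)–(10d) and (10f)–(10h) hold by definition, and $S\succeq0$ by (7b).

*Two matrix relations.* Let $\Phi=\Sigma_{x;z}\Sigma_z^{-1}$ and $\hat x=\Phi z=\mathbb E[x|z]$, and write

$$P=\Sigma_{\hat x_y};\qquad X=\Sigma_{\hat x}=\Phi\Sigma_z\Phi^\top;\qquad Y=P-X.$$

Since $z$ depends on $x$ only through $y$, we also have $\hat x=\mathbb E[\hat x_y|z]$. Orthogonality of the estimation error gives

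$$\Phi E\Sigma_yK^\top=X;\qquad (K-\Phi E)\Sigma_yK^\top=Y=K\Sigma_{y|z}K^\top. \tag{IV.1}$$

By (9b), $\Gamma=L\Phi$, so $u=L\hat x$ and $H=L\Phi E$. Multiplying (9c) on the left by $\Phi\Sigma_z$ gives

$$\Phi E=\beta XN(K-\Phi E). \tag{IV.2}$$

Multiply this on the right by $\Sigma_yK^\top$. Also, put $e=K^\top a$ and $g=LYa$ in (9a), for arbitrary $a$. By (IV.1), the results are

$$X=\beta XNY;\qquad \beta\,YNY\preceq Y. \tag{IV.3}$$

*Structure of the controller.* Transposing gives $X=\beta YNX$. As $\hat x$ lies in the range of $X$,

$$\hat x=\beta YN\hat x=\beta YL^\top Gu.$$

Thus $\hat x$ and $u$ determine each other, so $\hat x=\hat x_u$, $X=\Sigma_{\hat x_u}$ and $Y=\Sigma_{\hat x_y|\hat x_u}$. The next state is the sum of the independent terms $(A+BL)\hat x$, $A(x-\hat x)$ and $\xi$, which proves (10a).

The matrix $XN$ has nonnegative eigenvalues, so (IV.2) can be solved as $\Phi E=W_0K$, with $W_0=(I+\beta XN)^{-1}\beta XN$. By (IV.1), $W_0P=X$. Since $K=PP^\dagger K$, we get $\Phi E=XP^\dagger K=WK$. This proves (11), with $\omega=\Phi v$. It follows that $H=LWK$ and $\mathbb I[y;u]=\mathbb I[y;\hat x_u]=\mathbb I[\hat x_y;\hat x_u]$.

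*Water-filling.* Put $\tilde X=P^{\dagger/2}XP^{\dagger/2}$ and $\tilde N=P^{1/2}NP^{1/2}$. Since $0\preceq X\preceq P$, we have $X=P^{1/2}\tilde XP^{1/2}$, and (IV.3) gives

$$\tilde X=\beta\tilde X\tilde N(I-\tilde X);\qquad \beta(I-\tilde X)\tilde N(I-\tilde X)\preceq I-\tilde X.$$

The equation shows that $\beta\tilde X\tilde N=\tilde X+\beta\tilde X\tilde N\tilde X$ is symmetric, so $\tilde X$ and $\tilde N$ commute. Both vanish on $\ker P$. Hence $\tilde X=VDV^\top$ and $\tilde N=V\Lambda V^\top$, with $D,\Lambda\succeq0$ diagonal and an orthogonal $V$ that includes a basis of $\ker P$. These are (10i) and (10j). In this basis the two relations read

$$d_i=\beta\lambda_id_i(1-d_i);\qquad \beta\lambda_i(1-d_i)^2\le1-d_i.$$

If $d_i=0$, the inequality gives $\lambda_i\le\beta^{-1}$. If $d_i>0$, the equation gives $\beta\lambda_i(1-d_i)=1$, so $\lambda_i>\beta^{-1}$ and $d_i=1-\beta^{-1}\lambda_i^{-1}$. This is (10k).

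*The backward equation.* By (9c), $\beta^{-1}E^\top\Sigma_z^{-1}E=H^\top G(LK-H)$. Substituting this into (III.2), expanding, and using $L^\top GH=NWK$,

$$M=NWKC+(NWKC)^\top(I-KC)=C^\top K^\top NWKC+\Delta+\Delta^\top.$$

Since $D\prec I$, the matrices $Y$ and $P$ have the same range, which contains that of $K$. Therefore

$$K^\top(Y^\dagger-P^\dagger)K=K^\top Y^\dagger XP^\dagger K=\beta K^\top Y^\dagger YNXP^\dagger K=\beta K^\top NWK.$$

The last two displays give (10e). $\square$

## APPENDIX V: PROOF OF LEMMA 5

A stable code exists, namely $E=H$ and $\Gamma=I$. By Lemma 1, there is a minimizing sequence of stable codes with $m=\ell$. Let $\Sigma_0=C\Sigma_\xi C^\top+\Sigma_\epsilon$ and $G_0=R+B^\top QB$. Since $\Sigma_\xi,Q\succ0$, projecting the rows of $E$ onto the range of $\Sigma_0$, and the columns of $\Gamma$ onto the range of $G_0$, changes neither $A_c$ nor $f$. After these projections, the bounds

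$$\operatorname{tr}(Q\Sigma_x)\le f;\qquad \operatorname{tr}(\Gamma^\top G_0\Gamma)\le f;\qquad \log|I+E\Sigma_0E^\top|\le\beta f$$

show that $(\Sigma_x,\Gamma,E)$ is bounded. A limit point satisfies (7a), so $\Sigma_x-A_c\Sigma_xA_c^\top\succ0$ and its code is stable. By continuity of $f$, this code is optimal. $\square$
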